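# Exact $L^q$-rates for neural nets in functional estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on $[0,1]^d$, $d\ge2$, with Gaussian errors and a design density bounded from above and below. The regression function is a continuous neural net of bounded total weight with activation $y_+^k$, where $k\ge0$ is an integer. We determine the exact order of the minimax $L^q$-risk for all $1\le q\le\infty$ except $q_c=(4d+4k+2)/(d+1)$, where a logarithmic gap remains. The $L^2$-rate persists for all $q<q_c$, and one net estimator attains all these rates. Least squares over nets of bounded total weight misses them by a power of the sample size for every $2<q<\infty$. We find its exact rate when the weight bound is at least that of the class. Our upper bounds follow from a general theorem which also applies to Barron's class, radial basis function nets and wavelet nets.

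*Keywords:* neural nets; minimax rates; $L^q$-risk; least squares; functional estimation

## 1 Introduction

Approximation rates for nets matter in statistics because they can be converted into estimation rates. For $L^2$-loss this is done by empirical risk minimization; see Barron (1994) and Chen and White (1999). With estimation in view, Döhler and Rüschendorf (2001) proved $L^q$-approximation rates for neural nets, radial basis function nets and wavelet nets. Their result raises two questions. Which $L^q$-rates can be reached from noisy data? Does empirical risk minimization reach them?

For neural nets the approximation problem is now well understood. Consider mixtures, of bounded total weight, of the functions $(w\cdot x-b)_+^k$. The case $k=0$ corresponds to sigmoidal nets and $k=1$ to ReLU nets. Put $s=k+(d+1)/2$. Nets with $K$ terms achieve the rate $K^{-s/d}$ in $L^2$ (Makovoz (1996), Siegel and Xu (2024)) and even in the sup-norm (Matoušek (1995), Siegel (2025)).

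The known estimation results concern $L^2$-loss, where the minimax exponent is $s/(2s+d)$. See Parhi and Nowak (2023) and Yang and Zhou (2024), and Klusowski and Barron (2017) for earlier lower bounds. We know of no previous determination of the minimax exponent for $2<q<\infty$ and $d\ge2$.

We answer both questions for Gaussian regression with a design density bounded from above and below. Let
$$\gamma_*=\frac{s}{2s+d},\qquad \gamma_q=\frac{k+d/q}{2k+d}.$$
These exponents agree at $q_c=(4d+4k+2)/(d+1)$. The minimax $L^q$-risk has the exact order $n^{-\gamma_*}$ for $q<q_c$ and $(\log n/n)^{\gamma_q}$ for $q>q_c$ (Theorem 3.1). For $q\ge2$, least squares over the same class has the exact order $n^{-2\gamma_*\gamma_q}$, and no bounded data-dependent choice of the weight constraint does better (Theorem 4.1). This is polynomially worse for all $2<q<\infty$. As $d\to\infty$ the minimax exponent tends to $\min(1/4,1/q)$, while that of least squares tends to $1/(2q)$.

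An elbow in $q$ is familiar for smoothness classes. See Nemirovski (1985), Donoho, Johnstone, Kerkyacharian, and Picard (1995), and, for bounded variation, del Álamo, Li, and Munk (2021). Our exponents are those of a Besov ball with smoothness $s$ and integrability $2d/(d+1)$. However, a basis function whose hyperplane cuts the cube does not belong to that space, so these results do not apply.

Our estimator is of minimum distance type, as in Yatracos (1985) and Nemirovski (1985), and is not claimed to be computationally efficient. The main new step is Lemma 2.3. It shows that the dominant level set of an estimation error is nearly described by a small net and a sparse piecewise polynomial, so that it can be detected in the residuals. The result on least squares rests on a separate comparison argument.

## 2 Estimation rates from approximation rates

Let $d\ge2$ and $U=[0,1]^d$. Let $\lambda$ be Lebesgue measure on $U$ and $\|\cdot\|_q$ the norm of $L^q(\lambda)$. We observe $n\ge3$ independent pairs $(X_i,Y_i)$ with
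$$Y_i=f(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad 1/\kappa\le d\mu/d\lambda\le\kappa,$$
where $\xi_i$ is standard normal and independent of $X_i$. The minimax risk of a class $\mathcal F$ is
$$R_n(\mathcal F,q)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_q .$$
Constants $c,C>0$ may depend on the class, on $\kappa$ and on the exponents involved, but not on $n$, $f$ or $\mu$.

Fix an integer $k\ge0$ and $\alpha>0$, and put
$$s=k+\alpha d,\qquad \gamma_*=\frac s{2s+d},\qquad \gamma_q=\frac{k+d/q}{2k+d},\qquad q_c=\frac{2s+d}{\alpha d}. \tag{1}$$
Then $q_c>2$, and $\gamma_q>\gamma_*$ exactly when $q<q_c$. Let $|u|_{k,r}$ be the largest $L^r$-norm of a weak partial derivative of $u$ of order $k$. The following condition says that derivatives of order $k$ can be approximated at the rate $K^{-\alpha}$ by $K$ terms, each costing about $L_n$ bits.

**Condition $A(r,L_n)$.** For all integers $1\le K\le n$ there is a set $\mathcal N\subset L^1$ with $\log|\mathcal N|\le CKL_n$ such that every $f\in\mathcal F$ can be written as
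$$f=f_0+u+v,\qquad f_0\in\mathcal N,\quad |u|_{k,r}\le CK^{-\alpha},\quad \|v\|_1\le C/n. \tag{2}$$

**Theorem 2.1** *Let $\mathcal F$ be a symmetric convex class of measurable functions on $U$ such that*

1. *$|f|_{k,\infty}\le C$ for all $f\in\mathcal F$;*
2. *$E\sup_{f\in\mathcal F}|\sum_{i\le m}\zeta_if(x_i)|\le C\sqrt m$ for all $m$ and $x_1,\dots,x_m\in U$, where the $\zeta_i$ are independent random signs.*

*There is an estimator $\hat f_n\in\mathcal F$, depending on $\mathcal F,k,\kappa$ but not on $q$ or $\mu$, for which the following holds uniformly in $f\in\mathcal F$.*

a) *If $A(\infty,L_n)$ holds with $\log n\le L_n\le n$, then*
$$E\|\hat f_n-f\|_q\le C(L_n/n)^{\min(\gamma_*,\gamma_q)},\qquad 1\le q\le\infty,\ q\ne q_c .$$
*For $q=q_c$ the bound holds with an additional factor $(\log n)^{1/q_c}$.*

b) *If $A(r,1)$ holds for every $1\le r<\infty$, then $E\|\hat f_n-f\|_q\le Cn^{-\gamma_*}$ for $1\le q<q_c$.*

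Assumption 2 with $m=1$ shows that $\mathcal F$ is uniformly bounded. We first construct the estimator and prove two lemmas.

For $\delta\in\{1,\frac12,\frac14,\dots\}$ divide $U$ into cubes of side $\delta$. Let $\Pi_\delta$ be the $L^2(\lambda)$-projection onto the piecewise polynomials of degree less than $k$, with $\Pi_\delta=0$ for $k=0$. Rescaling a fixed orthogonal polynomial basis to each cube gives $\Pi_\delta g=\sum_ia_i(g)e_i$. Here $e_i$ is supported in a cube $Q_i$, each cube carries a bounded number of the $e_i$, and we normalize so that
$$\sum_i|e_i|\le1,\qquad |a_i(g)|\le C_0\delta^{-d}\int_{Q_i}|g|\,d\lambda. \tag{3}$$
The Bramble–Hilbert lemma and (3) give
$$\|u-\Pi_\delta u\|_r\le C\delta^k|u|_{k,r},\qquad \|v-\Pi_\delta v\|_1\le C\|v\|_1. \tag{4}$$
In particular,
$$\|g\|_\infty\le C\big(\delta^{-d/q}\|g\|_q+\delta^k|g|_{k,\infty}\big). \tag{5}$$

Put $c_1=1/(16C_0)$, $c_2=1/(16\kappa^2)$ and
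$$\mathcal G(t,\eta,B)=\Big\{g\in2\mathcal F;\ \int(|g|-c_1t)_+\,d\lambda\le Bt\eta\Big\}.$$
Call $(t,\eta,B)$ admissible if $t\in[1/n,n]$ and $\eta\in[1/n,1]$ are integer powers of 2 and $B\in\{1,\dots,n\}$. For each admissible triple let $\mathcal H=\mathcal H(t,\eta,B)$ be a smallest finite set of functions such that every $g\in\mathcal G(t,\eta,B)$ has some $\bar g\in\mathcal H$ with
$$\int(|g-\bar g|-t/4)_+\,d\lambda\le c_2t\eta. \tag{6}$$
Triples for which no finite set exists are discarded. Each $\bar g\in\mathcal H$ defines a *test* $\psi$ with weight $W(\psi)$ by
$$\psi=\operatorname{sgn}(\bar g)\,1\{|\bar g|>t/2\},\qquad W(\psi)=\sqrt{\frac{\lambda(\psi\ne0)\,\ell}{n}}+\frac\ell n,\qquad \ell=\log|\mathcal H|+2\log n .$$
Tests from different triples are regarded as distinct. Define the contrast
$$\Gamma(f')=\max_\psi\frac1{W(\psi)}\Big|\frac1n\sum_{i=1}^n\big(Y_i-f'(X_i)\big)\psi(X_i)\Big|.$$
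Enumerate a countable $L^1$-dense subset $\mathcal F'$ of $\mathcal F$. Let $\hat f_n$ be its first element with $\Gamma(\hat f_n)<\inf_{\mathcal F'}\Gamma+1$.

**Lemma 2.2** *There is a random variable $Z\ge1$ with $EZ\le C$ such that $g=f-\hat f_n$ satisfies*
$$\Big|\int g\psi\,d\mu\Big|\le Z\,W(\psi)\quad\text{for all tests }\psi. \tag{7}$$

**Proof:** Fix $\psi$, put $a=\lambda(\psi\ne0)$, and let
$$\Delta(\psi)=\sup_{f'\in\mathcal F'}\Big|\frac1n\sum_i\big(Y_i-f'(X_i)\big)\psi(X_i)-\int(f-f')\psi\,d\mu\Big|.$$
This is at most $|n^{-1}\sum\xi_i\psi(X_i)|$ plus the supremum of the centred empirical means of the functions $(f-f')\psi$. These functions are bounded and have variance at most $Ca$. By symmetrization and assumption 2, applied to the design points with $\psi(X_i)\neq0$, the supremum has expectation at most $C\sqrt{a/n}$. The inequalities of Bernstein and Talagrand (see Wainwright (2019)) therefore give
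$$P\Big(\Delta(\psi)>C\big(\sqrt{ay/n}+y/n\big)\Big)\le3e^{-y},\qquad y\ge1 .$$
There are $O(n^2)$ admissible triples, so $\sum_\psi e^{-\ell}\le C$. Taking $y=x\ell$ with $x\ge1$ and summing over the tests shows that $Z_0=\max_\psi\Delta(\psi)/W(\psi)$ has bounded expectation.

Since $\mathcal F'$ is dense, $\inf_{\mathcal F'}\Gamma\le Z_0$. Hence (7) holds with $Z=2Z_0+1$. □

Write $\|g\|_{p,\infty}=\sup_{y>0}y\,\lambda(|g|>y)^{1/p}$.

**Lemma 2.3** *Assume $A(r,L_n)$ and let $1<p<\infty$. Let $g\in2\mathcal F$ with $\|g\|_1>0$ satisfy (7) for some $Z\ge1$. Then there are $t>0$ and $0<\eta\le1$ such that*
$$\|g\|_{p,\infty}\le Ct\eta^{1/p},\qquad t\le C\eta^{k/d}, \tag{8}$$
*and, with $K=(\eta^{k/d-1/r}/t)^{d/s}\ge c$,*
$$nt^2\eta\le CZ^2\big(KL_n+K\log(2/\eta)+\log n\big). \tag{9}$$

**Proof:** *Choice of the level.* Let $t$ maximize $t^p\lambda(|g|>t)$ among the integer powers of 2. Let $\eta$ be the power of 2 with $\eta\le\lambda(|g|>t)<2\eta$. Then
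$$\lambda(|g|>y)\le2\eta(2t/y)^p\quad\text{for all }y>0.$$
This gives the first part of (8). Integration over $y>c_1t$ gives $g\in\mathcal G(t,\eta,B)$ for an integer $B$ depending only on $p$ and $c_1$.

By (3), every integrable $g'$ satisfies
$$|a_i(g')|\le\frac t{16}+C_0\delta^{-d}\int_{Q_i}(|g'|-c_1t)_+\,d\lambda. \tag{10}$$
Together with (4), this yields
$$t<\|g\|_\infty\le t/16+C_0Bt\eta\delta^{-d}+C\delta^k .$$
If $2C_0B\eta\le1$, the smallest $\delta$ with $\delta^d\ge2C_0B\eta$ gives $t\le C\eta^{k/d}$. Otherwise this inequality holds because $t\le C$. Thus (8) holds, and it implies $K\ge c$.

Let $K_1=\lceil C_1K\rceil$, where the constant $C_1$ is chosen below. As $t\le C$, inequality (9) is trivial if $K_1>n$, or if $n$ or $nt^2\eta$ is below a fixed constant. We may therefore assume that $K_1\le n$, that $(t,\eta,B)$ is admissible, and that $nt\eta$ exceeds any prescribed constant.

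*The size of $\mathcal H$.* Take the largest $\delta$ with $\delta^d\le\eta/K_1$. Given $g'\in\mathcal G(t,\eta,B)$, apply (2) to $g'/2$ with $K_1$ terms and write $g'=g_0+u+v$ with $g_0\in2\mathcal N$. Let $z_i$ be $8a_i(g')/t$ rounded towards zero, and put
$$\bar g=\frac t8\sum_iz_ie_i+(g_0-\Pi_\delta g_0).$$
Then
$$|g'-\bar g|\le t/8+|u-\Pi_\delta u|+|v-\Pi_\delta v|.$$
By (4) and the definition of $K$,
$$\|u-\Pi_\delta u\|_r\le C\delta^kK_1^{-\alpha}\le C\eta^{k/d}K_1^{-s/d}\le\tfrac12c_2t\eta^{1/r},$$
provided $C_1$ is large. For $r<\infty$, the inequality $(y-t/8)_+\le(8/t)^{r-1}y^r$ gives
$$\int(|u-\Pi_\delta u|-t/8)_+\,d\lambda\le\tfrac12c_2t\eta .$$
For $r=\infty$ this integral vanishes. Also $\|v-\Pi_\delta v\|_1\le C/n\le c_2t\eta/2$. Hence $g'$ and $\bar g$ satisfy (6).

We now count the vectors $z$. If $z_i\ne0$, then $|a_i(g')|\ge t/8$, so $|a_i(g')|$ is at most twice the last term in (10). Summation gives $\sum|z_i|\le C\eta\delta^{-d}\le CK_1$. The number of coordinates is at most $C\delta^{-d}\le CK_1/\eta$. There are at most $2^S\binom{N+S}{S}$ vectors in $\mathbb Z^N$ of $\ell^1$-norm at most $S$. Therefore
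$$\log|\mathcal H(t,\eta,B)|\le CK\big(L_n+\log(2/\eta)\big). \tag{11}$$

*Detection.* Choose $\bar g\in\mathcal H(t,\eta,B)$ satisfying (6) for $g$, and let $\psi$ be its test. Put $a=\lambda(\psi\neq0)$ and $e=(|g-\bar g|-t/4)_+$.

On $\{|g|>t,\ \psi=0\}$ we have $e>t/4$. By (6) this set has measure at most $4c_2\eta$, so $a\ge\eta/2$. On $\{\psi\ne0\}$ we have $g\psi\ge t/4-e$. Consequently
$$\int g\psi\,d\mu\ge\frac{ta}{4\kappa}-\kappa c_2t\eta\ge\frac{ta}{8\kappa}.$$
By (7), either $t^2a\le CZ^2\ell/n$ or $ta\le CZ\ell/n$. In both cases $nt^2\eta\le CZ^2\ell$, and (11) gives (9). □

**Proof of Theorem 2.1:** Apply Lemma 2.3 to $g=f-\hat f_n$.

a) Let $r=\infty$ and $\Lambda=Z^2L_n/n$. If $\eta\ge1/n$, then $\log(2/\eta)\le2L_n$. Otherwise $nt^2\eta\le C$. In either case $t^2\eta\le C\Lambda K$. Substituting $t=\eta^{k/d}K^{-s/d}$ gives
$$\eta^{(2k+d)/d}\le C\Lambda K^{(2s+d)/d}.$$
Put $\gamma=\min(\gamma_*,\gamma_p)<1/2$. Since $\eta\le1$ and $K\ge c$,
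$$t\eta^{1/p}=\eta^{\gamma_p(2k+d)/d}K^{-s/d}\le C\Lambda^\gamma K^{(\gamma(2s+d)-s)/d}\le C\Lambda^\gamma .$$
Thus $\|g\|_{p,\infty}\le CZ(L_n/n)^{\min(\gamma_*,\gamma_p)}$. We pass to strong norms as follows.

- For $q<q_c$, use $\|g\|_q\le C\|g\|_{p,\infty}$ with $q<p<q_c$.
- For $q_c<q<\infty$, choose $q_c<p_0<q<p_1$ with $2/q=1/p_0+1/p_1$. Then $\|g\|_q^2\le C\|g\|_{p_0,\infty}\|g\|_{p_1,\infty}$ and $\gamma_{p_0}+\gamma_{p_1}=2\gamma_q$.
- For $q=q_c$, boundedness of $g$ gives $\|g\|_q^q\le n^{-q}+C\log n\,\|g\|_{q,\infty}^q$.
- For $q=\infty$, use (5) with a finite exponent above $q_c$ and $\delta\asymp(L_n/n)^{1/(2k+d)}$.

Taking expectations proves a).

b) Choose $q<p<q_c$, and then $r<\infty$ such that
$$\beta:=\frac1{q_c}+\frac d{r(2s+d)}<\frac1p .$$
By (9), $nt^2\eta$ is at most $CZ^2K\log(2/\eta)$ or at most $CZ^2\log n$.

In the first case we insert the value of $K$ and solve for $t$. This gives
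$$t\eta^{1/p}\le C\big(Z^2n^{-1}\log(2/\eta)\big)^{\gamma_*}\eta^{1/p-\beta}\le CZn^{-\gamma_*}.$$
In the second case put $\gamma=\min(1/2,\gamma_p)>\gamma_*$. By (8),
$$t\eta^{1/p}=(t^2\eta)^\gamma\,t^{1-2\gamma}\eta^{1/p-\gamma}\le C(t^2\eta)^\gamma\le CZ(\log n/n)^\gamma\le CZn^{-\gamma_*}.$$
Since $\|g\|_q\le C\|g\|_{p,\infty}$, the result follows. □

The lower bounds use the usual test functions. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$. For $1/h\in\mathbb N$ and $z\in\{0,\dots,1/h-1\}^d$ put $\varphi_{h,z}(x)=\varphi(x/h-z)$.

**Lemma 2.4** *Suppose that for some $c_0>0$, all $h,z$ and all signs $\zeta_z$,*
$$c_0h^s\sum_z\zeta_z\varphi_{h,z}\in\mathcal F,\qquad c_0h^k\varphi_{h,z}\in\mathcal F. \tag{12}$$
*Then $R_n(\mathcal F,q)\ge c\max\{n^{-\gamma_*},(\log n/n)^{\gamma_q}\}$ for $1\le q\le\infty$.*

**Proof:** The Kullback–Leibler divergence between the samples under $f$ and $f'$ is at most $\kappa n\|f-f'\|_2^2/2$.

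By the Varshamov–Gilbert lemma, the first family contains $\exp(ch^{-d})$ functions with mutual $L^1$-distances at least $ch^s$ and divergences at most $Cnh^{2s}$. Apply Fano's lemma (see Tsybakov (2009)) with $h^{2s+d}$ a small multiple of $1/n$.

The second family has $h^{-d}$ members, with mutual $L^q$-distances at least $ch^{k+d/q}$ and divergences at most $Cnh^{2k+d}$. Apply Fano's lemma with $h^{2k+d}$ a small multiple of $\log n/n$. □

## 3 Examples

By Dudley's entropy bound, assumption 2 of Theorem 2.1 holds for bounded classes whose $L^2(Q)$-covering numbers are polynomial uniformly in the probability measure $Q$. Bounded VC classes are of this kind (van der Vaart and Wellner (1996, Theorem 2.6.7)). The assumption is inherited by mixtures of bounded total weight.

### 3.1 Neural nets

Let $\sigma_k(y)=y^k1\{y>0\}$ and $\Theta=S^{d-1}\times[-2\sqrt d,2\sqrt d]$. For a signed measure $\nu$ on $\Theta$ with total variation $|\nu|$ put
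$$f_\nu(x)=\int_\Theta\sigma_k(w\cdot x-b)\,d\nu(w,b),\qquad \mathcal Z_k(M)=\{f_\nu;\ |\nu|\le M\}.$$
For these classes we use (1) with $\alpha=\frac12+\frac1{2d}$, so that $s=k+(d+1)/2$.

**Theorem 3.1** *Let $d\ge2$, $k\ge0$, $M>0$ and $q_c=(4d+4k+2)/(d+1)$. Then*
$$R_n(\mathcal Z_k(M),q)\asymp\begin{cases}n^{-\frac{d+2k+1}{4d+4k+2}},&1\le q<q_c,\\[1ex] \left(\dfrac{\log n}n\right)^{\frac{k+d/q}{2k+d}},&q_c<q\le\infty.\end{cases}$$
*For $q=q_c$ the second expression is a lower bound, and it is an upper bound after multiplication by $(\log n)^{1/q_c}$. All upper bounds are attained by one estimator whose values are finite nets.*

**Proof:** *Step 1: the inclusions (12).* The first inclusion is a case of the Sobolev embedding of Mao, Siegel, and Xu (2024). We give a short argument which covers both.

For real $g\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^{d-1}}G_w(w\cdot x)\,dw,\qquad G_w(y)=c_d\int_{\mathbb R}|\tau|^{d-1}\hat g(\tau w)e^{i\tau y}\,d\tau .$$
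Apply Taylor's formula to $G_w$ at $-2\sqrt d$. On $U$ it expresses $g$ as a polynomial of degree at most $k$ plus a net of total weight at most
$$I(g)=\int_{S^{d-1}}\int_{|b|\le2\sqrt d}|G_w^{(k+1)}(b)|\,db\,dw .$$
The polynomial is bounded on $U$ by $\|g\|_\infty+CI(g)$. The basis functions with $b<-\sqrt d$ span the polynomials of degree at most $k$ on $U$. Hence $g\in\mathcal Z_k(C\|g\|_\infty+CI(g))$.

By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$I(g)^2\le C\int|\omega|^{d+2k+1}|\hat g(\omega)|^2d\omega\le C\|g\|_{H^s}^2 .$$
The function $\sum_z\zeta_z\varphi_{h,z}$ has $H^j$-norm $O(h^{-j})$ for integers $j\ge0$, and hence also for $j=s$ by interpolation. This proves the first inclusion.

For $g=h^k\varphi_{h,z}$, the integral $\int_{\mathbb R}|G_w^{(k+1)}|$ does not depend on $h$ or $z$. It is bounded in $w$, because $\tau\mapsto\tau^{k+1}|\tau|^{d-1}\hat\varphi(\tau w)$ has bounded norm in $H^1(\mathbb R)$. This proves the second inclusion. The lower bounds now follow from Lemma 2.4.

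*Step 2: condition $A(\infty,\log n)$.* The basis functions form a bounded VC class. The derivatives of order $k$ of any $f\in\mathcal Z_k(M)$ lie in $\mathcal Z_0(k!M)$. Thus assumptions 1 and 2 of Theorem 2.1 hold.

Siegel (2025) proved that for every probability measure $\nu$ on $\Theta$ there is a probability measure $\nu'$ with at most $K$ atoms such that
$$|f_\nu-f_{\nu'}|_{k,\infty}\le CK^{-\frac12-\frac1{2d}}.$$
His result is stated on the unit ball, and we have rescaled it. Apply it to the positive and negative parts of a representing measure. Then round all weights and parameters to precision $n^{-2}$. For $K\le n$ this changes the net by $O(1/n)$ in $L^1$ and leaves at most $n^{CK}$ possibilities.

*Step 3: condition $A(r,1)$ for $r<\infty$.* Let $v(t)$ be the combinatorial (fat-shattering) dimension of $\mathcal Z_0(1)$ at scale $t$.

By Matoušek (1995), any $m$ points $x_i\in\mathbb R^d$ admit signs $\zeta_i$ whose sum over every half-space is $O(m^{1-\alpha})$. Therefore $|\sum\zeta_if(x_i)|\le Cm^{1-\alpha}$ for all $f\in\mathcal Z_0(1)$. If the points are $t$-shattered, there are $f_\pm\in\mathcal Z_0(1)$ with $\zeta_i(f_+-f_-)(x_i)\ge t$ for all $i$. Hence $v(t)\le Ct^{-1/\alpha}$.

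Step 1 with $k=0$ gives $v(t)\ge ct^{-1/\alpha}$ for small $t$, and $v(t)=0$ for $t>2$. So there is $a>1$ with $v(at)\le v(t)/2$ for all $t>0$. Under this condition, Rudelson and Vershynin (2006, Theorem 1.3 and the $L_p$-version stated after it) bound the $L^r(Q)$-entropy at scale $t$ by $Cv(ct)$, for all finitely supported probability measures $Q$. The law of large numbers, applied to finite packings, extends this to all $Q$. Thus
$$\sup_Q\log N(t,\mathcal Z_0(1),L^r(Q))\le C_rt^{-1/\alpha}. \tag{13}$$
Apply (13) with $Q=\lambda$ and $t=K^{-\alpha}$ to each derivative of order $k$, and intersect the resulting coverings. This gives $A(r,1)$, with no remainder $v$ in (2).

Finite nets are $L^1$-dense in $\mathcal Z_k(M)$, so $\mathcal F'$ can be chosen to consist of them. Theorem 2.1 completes the proof. □

**Remark 3.2** Let $\Psi$ have bounded variation and different limits at $\pm\infty$. The continuous nets $\int\Psi(\gamma\cdot x+\delta)\,d\nu(\gamma,\delta)$ of Döhler and Rüschendorf (2001) with $|\nu|\le M$ lie, up to null sets, in $\mathcal Z_0(CM)$. Letting $|\gamma|\to\infty$ shows that their $L^1$-closure contains $\mathcal Z_0(cM)$. They therefore have the rates of Theorem 3.1 with $k=0$.

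The method also applies under the Fourier condition of Barron (1993). Let $\mathcal B(M)$ consist of the real functions $f(x)=\int e^{i\omega\cdot x}\tilde f(\omega)\,d\omega$ on $U$ with $\int(1+|\omega|)|\tilde f(\omega)|\,d\omega\le M$.

**Theorem 3.3** *For $1\le q\le\infty$, up to powers of $\log n$,*
$$R_n(\mathcal B(M),q)\asymp n^{-\min\left(\frac{d+2}{4d+4},\ \frac{1+d/q}{d+2}\right)}.$$

**Proof:** Take $k=1$ and $\alpha=1/2$, so that $s=1+d/2$. Each $f\in\mathcal B(M)$ is a mixture, of total weight at most $M$, of the functions $(1+|\omega|)^{-1}\cos(\omega\cdot x+b)$. These have bounded gradients and lie in $\mathcal Z_0(C)$. Hence assumptions 1 and 2 hold.

The frequencies $|\omega|>n$ contribute at most $M/n$ in the sup-norm. Sample $\lceil K\log n\rceil$ terms from the remaining mixture. Their gradients are $n$-Lipschitz, so Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that some sample approximates the gradient uniformly within $CK^{-1/2}$. Rounding the parameters to precision $1/n$ proves $A(\infty,\log^2n)$.

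For $g=\sum_z\zeta_z\varphi_{h,z}$, the Cauchy–Schwarz inequality gives
$$\int(1+|\omega|)|\hat g|\,d\omega\le Ch^{-1-d/2}\big\|(1+h|\omega|)^{d+1}\hat g\big\|_{L^2(\mathbb R^d)}\le Ch^{-s}.$$
For $g=h\varphi_{h,z}$ the left side is bounded by scaling. Thus (12) holds, and Theorem 2.1 and Lemma 2.4 apply. □

### 3.2 Radial basis function nets

For $\Psi:\mathbb R^d\to[0,1]$ let $\mathcal Z(\Psi,M)$ be the class of functions $\int\Psi(a(x-z))\,d\nu(z,a)$ on $U$, where $\nu$ is a signed measure on $\mathbb R^d\times\mathbb R$ with $|\nu|\le M$.

**Theorem 3.4** *Let $\Psi(x)=\varrho(|x|)$ with $\varrho$ monotone, and let $q_c=(4d+2)/(d+1)$. For $q\ne q_c$,*
$$R_n(\mathcal Z(\Psi,M),q)\le C(\log n/n)^{1/\max(q,q_c)}.$$
*If $\Psi$ is a nonzero element of $L^2(\mathbb R^d)$, this is the exact order for $q>q_c$.*

**Proof:** Take $k=0$ and $\alpha=\frac12+\frac1{2d}$. Each $f$ in the class is a mixture, of total weight at most $M$, of indicators of balls and their complements. These form a VC class, so assumptions 1 and 2 hold. Up to an $L^1$-error $1/n$ the mixture may be taken finite.

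We use the following result of Matoušek (1995). Suppose a set system induces $O(m^d)$ subsets on any $m$ elements. Then every finitely supported probability measure can be approximated within $O(K^{-\alpha})$, uniformly on the system, by one with at most $K$ atoms.

Here the elements are the balls and their complements, and each $x\in U$ defines the set of those which contain $x$. The hypothesis holds because $m$ spheres produce $O(m^d)$ sign patterns. Now replace the selected indicators by members of a $1/n$-net in $L^1$ of polynomial size, and round the weights. This proves $A(\infty,\log n)$ and hence the upper bound.

For the lower bound take the functions $M\Psi((x-z)/h)$, where $z$ runs through $ch^{-d/2}$ points of $[\frac14,\frac34]^d$ with mutual distances at least $\sqrt h$. Their squared $L^2$-norms are $O(h^d)$. On a ball of radius $Ch$ about its own centre, each has squared norm at least $ch^d$, while each of the others has squared norm $o(h^d)$. By Hölder's inequality their mutual $L^q$-distances are at least $ch^{d/q}$ for $q\ge2$. Apply Fano's lemma with $h^d$ a small multiple of $\log n/n$. □

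### 3.3 Wavelet nets

**Theorem 3.5** *Let $\Psi\ne0$ be Lipschitz continuous with compact support. For $q\ne4$,*
$$R_n(\mathcal Z(\Psi,M),q)\le C(\log n/n)^{1/\max(q,4)},$$
*and this is the exact order for $q>4$.*

**Proof:** We use the covering argument of Döhler and Rüschendorf (2001). The kernel $\Psi(a(x-z))$ is a Lipschitz function of truncations of the $d$ coordinates $a(x_i-z_i)$. Each coordinate lies in a two-dimensional vector space, whether it is viewed as a function of $x$ or of $(z,a)$. Hence both the basis and its dual class have uniformly polynomial covering numbers.

The bound for the basis gives assumption 2. The bound for the dual class shows, as in Yukich, Stinchcombe, and White (1995), that sampling $K$ parameters yields a sup-norm error of at most $CK^{-1/2}$. Discretizing as in the preceding proof gives $A(\infty,\log n)$ with $k=0$ and $\alpha=1/2$. The lower bound is proved as in Theorem 3.4. □

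## 4 The rate of least squares

We return to the neural nets $\mathcal Z_k(M)$, with $s=k+(d+1)/2$.

**Theorem 4.1** *Let $0<M\le M_1<\infty$ and $2\le q\le\infty$. Let the estimator $\tilde f_n$ minimize $\sum_i(Y_i-g(X_i))^2$ over $g\in\mathcal Z_k(\tilde M)$, where $\tilde M\in[0,M_1]$ may depend on the data. Then for all large $n$*
$$\sup_{f\in\mathcal Z_k(M)}E\|\tilde f_n-f\|_q\ge c\,n^{-2\gamma_*\gamma_q}.$$
*If $\tilde M\ge M$, the reverse inequality holds with another constant.*

For $2<q<\infty$ both $\gamma_*$ and $\gamma_q$ lie in $(0,\frac12)$, so $2\gamma_*\gamma_q<\min(\gamma_*,\gamma_q)$. The lower bound includes least squares with a penalty on $|\nu|$, provided the fitted total weight stays bounded by a constant. The reason for the loss is that least squares gains more by spending weight on the noise than on a narrow bump of $f$, even when that bump is easy to detect.

**Proof:** Put $V=\mathcal Z_k(1)$ and $\varepsilon=n^{-\gamma_*}$, so that $n\varepsilon^2=\varepsilon^{-d/s}$. Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to the empirical measure of the design. Define
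$$\Phi(g)=2\langle\xi,g\rangle_n-\|g\|_n^2,\qquad G(\mathcal K)=\sup_{g\in\mathcal K}\Phi(g).$$

*Step 1: localization and the upper bound.* We have
$$\sup_Q\log N(t,V,L^2(Q))\le Ct^{-d/s}. \tag{14}$$
For $k=0$ this is (13). For $k\ge1$ take $r>d$. By Step 3 in the proof of Theorem 3.1, $V$ is covered by $e^{CK}$ sets of $|\cdot|_{k,r}$-radius $CK^{-\alpha}$. By Birman and Solomjak (1967), the unit ball of $W^{k,r}$ is covered by $e^{CK}$ sup-norm balls of radius $CK^{-k/d}$. The remaining polynomials of degree less than $k$ form a bounded set of fixed dimension. Combining the coverings gives sup-norm radius $CK^{-s/d}$, which proves (14).

For fixed $A$ let $S_A(\rho)=\sup\{\langle\xi,g\rangle_n;\ g\in AV,\ \|g\|_n\le\rho\}$. Since $d/s<2$, Dudley's bound gives, for every design,
$$E_\xi S_A(\rho)\le C_A\,\varepsilon^2(\rho/\varepsilon)^{1-d/(2s)}. \tag{15}$$
Thus $T_A=1+2S_A(\varepsilon)/\varepsilon^2$ has bounded expectation. As $S_A(\rho)/\rho$ is nonincreasing,
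$$g\in AV,\ \Phi(g)\ge0\quad\Longrightarrow\quad\|g\|_n\le T_A\varepsilon,\quad\Phi(g)\le T_A^2\varepsilon^2. \tag{16}$$

If $\tilde M\ge M$, then $g=\tilde f_n-f$ belongs to $2M_1V$ and satisfies $\Phi(g)\ge0$. Hence $E\|g\|_n\le C\varepsilon$. By (14) and the comparison of empirical and population norms for bounded star-shaped classes (Wainwright (2019, Section 14.1)), we have $\|g\|_2\le C(\|g\|_n+\varepsilon)$ on all of $2M_1V$, outside an event of probability $Ce^{-cn\varepsilon^2}$. So $E\|g\|_2\le C\varepsilon$.

Optimizing (5) with exponent 2 and applying Hölder's inequality gives $\|g\|_q\le C\|g\|_2^{2\gamma_q}$. Jensen's inequality now proves the upper bound.

*Step 2: additional weight improves the fit to the noise.* We claim that there is $c_3>0$ such that, for large $n$ and with probability at least $0.9$,
$$G(M'V)-G(M''V)\ge c_3(M'-M'')\varepsilon^2\quad\text{for all }0\le M''\le M'\le M_1. \tag{17}$$
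By (16), $G(M_1V)\le C_2\varepsilon^2$ with probability at least $0.95$.

For a constant $B\ge1$, choose $h_1$ with $1/h_1\in\mathbb N$ and $Bn\varepsilon^2\le h_1^{-d}\le2^dBn\varepsilon^2$. Given the design, the variables $\langle\xi,\varphi_{h_1,z}\rangle_n$ are independent and normal. By Chernoff's bound, their variances all exceed $ch_1^d/n$ with probability tending to one. Hence, with probability tending to one,
$$\sum_z|\langle\xi,\varphi_{h_1,z}\rangle_n|\ge y:=c_4\sqrt B\,\varepsilon,$$
where $c_4$ does not depend on $B$.

Let $\zeta_z$ be the signs of these variables and $g=y\sum_z\zeta_z\varphi_{h_1,z}$. Then $\Phi(g)\ge y^2$. By (12), $g\in AV$ for some constant $A=A(B)>M_1$. Choose $B$ with $c_4^2B\ge2C_2$. Then $G(AV)-G(M_1V)\ge C_2\varepsilon^2$. Since $M'\mapsto G(M'V)$ is concave, (17) follows with $c_3=C_2/A$.

*Step 3: recovering a bump requires weight.* Let $\tau>0$ be a small constant, fixed at the end. Choose $h$ with $1/h\in\mathbb N$ and $h^{k+d/2}/(\tau\varepsilon)\to1$. Take $f=c_0h^k\varphi_{h,0}\in\mathcal Z_k(M)$. Let $D\subset V$ consist of the $f_\nu$ with $|\nu|\le1$ and $\nu$ supported in $\{|b|\le\sqrt d\,h\}$. We claim that
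$$\|\tilde f_n-f\|_q\le c_5h^{k+d/q}\quad\Longrightarrow\quad\tilde M\ge a\ \text{ and }\ \tilde f_n\in(\tilde M-a)V+aD, \tag{18}$$
where $a,c_5>0$ do not depend on $\tau$.

Let $\chi$ be $\varphi$ minus its $L^2(U)$-projection onto the polynomials of degree at most $k$, and put
$$J(g)=h^{-k}\int_Ug(hx)\chi(x)\,dx .$$
Then $J(f)=c_0\|\chi\|_2^2>0$ and $|J(g)|\le Ch^{-k-d/q}\|g\|_q$. For small $c_5$, the left side of (18) therefore implies $J(\tilde f_n)\ge c$.

A basis function with $|b|>\sqrt d\,h$ is a polynomial on $[0,h]^d$, so $J$ vanishes on it. On all other basis functions $|J|\le C$. Thus every measure representing $\tilde f_n$ has total variation at least some $a>0$ on $\{|b|\le\sqrt d\,h\}$. This proves (18).

*Step 4: the class $D$ is small.* With probability tending to one,
$$\log N(\varepsilon/\log n,D,\|\cdot\|_n)\le Ch^{1-d}\log^3n=o(n\varepsilon^2). \tag{19}$$
The second relation holds because $h\asymp\varepsilon^{1/(s-1/2)}$ and $(d-1)/(s-\frac12)<d/s$.

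For the first, take an $h$-net $\{w_j\}$ of $S^{d-1}$ with $O(h^{1-d})$ points. Let $H$ be the span of the functions $P(x)1\{w_j\cdot x>0\}$, where $P$ is a polynomial of degree at most $k$. If $|w-w_j|\le h$ and $|b|\le\sqrt d\,h$, then
$$\sigma_k(w\cdot x-b)-(w\cdot x-b)^k1\{w_j\cdot x>0\}$$
is $O(h^k)$ and vanishes outside the slab $\{|w_j\cdot x|\le2\sqrt d\,h\}$. Since $nh\ge c\sqrt n$, all these slabs have empirical measure $O(h)$ with probability tending to one. Every basis function of $D$ is then within $\|\cdot\|_n$-distance $Ch^{k+1/2}$ of $H$.

By the VC property we may, at the cost of an error $1/n$, restrict attention to $n^C$ basis functions. Split each into its orthogonal projection onto $H$ and a residual. The projections of their signed convex combinations lie in a bounded set of dimension $O(h^{1-d})$, whose entropy at radius $1/n$ is $O(h^{1-d}\log n)$. By Maurey's sampling argument, the signed convex hull of the residuals has entropy at most $C(1+h^{2k+1}\rho^{-2})\log n$ at radius $\rho$. Taking $\rho=\varepsilon/(4\log n)$ proves (19), with centres in $D$.

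*Step 5: weight spent on $D$ does not help to fit the noise.* For each fixed $M'\ge0$ we claim that
$$G(M'V+aD)\le G(M'V)+o_P(\varepsilon^2). \tag{20}$$
Condition on a design satisfying (19). Let $G_T(\mathcal K)$ be the supremum of $\Phi$ over $\{g\in\mathcal K;\ \|g\|_n\le T\varepsilon\}$. By (16), the left side of (20) equals $G_T(M'V+aD)$ with probability at least $1-C/T$.

Let $y_1,\dots,y_N\in aD$ be an $(a\varepsilon/\log n)$-net with $\log N=o(n\varepsilon^2)$. By (15), for fixed $T$,
$$G_T(M'V+aD)\le\max_jG_{T+1}(M'V+y_j)+o_P(\varepsilon^2).$$
Indices for which the set in the supremum is empty can be omitted.

The function $y\mapsto E_\xi G_{T+1}(M'V+y)$ is concave, because $\Phi$ is concave and the constraints are jointly convex. It is even, because $V$ and the law of $\xi$ are symmetric. It is therefore maximal at $y=0$.

Each of these suprema is a Lipschitz function of $\xi\in\mathbb R^n$ with constant $2(T+1)\varepsilon/\sqrt n$. Gaussian concentration gives
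$$\max_jG_{T+1}(M'V+y_j)\le G_{T+1}(M'V)+O_P\Big(T\varepsilon\sqrt{\log(2N)/n}\Big).$$
The last term is $o_P(\varepsilon^2)$. Since $T$ is arbitrary, (20) follows.

*Step 6: conclusion.* As vectors in $\mathbb R^n$, $\tilde f_n$ is the projection of $f+\xi$ onto the compact convex set $\tilde MV$. Let $g^*$ be the projection of $\xi$ onto this set, so that $\Phi(g^*)=G(\tilde MV)$. Projections are contractions, and so $\|\tilde f_n-g^*\|_n\le\|f\|_n$. Since $\tilde f_n$ maximizes $\Phi(g)+2\langle f,g\rangle_n$,
$$\Phi(\tilde f_n)\ge G(\tilde MV)-2\|f\|_n^2. \tag{21}$$
By Markov's inequality, $\|f\|_n^2\le C_3\tau^2\varepsilon^2$ with probability at least $0.9$, where $C_3$ does not depend on $\tau$.

Suppose the left side of (18) holds. Choose a multiple $M'$ of $a/2$ with $\tilde M-a\le M'\le\tilde M-a/2$. Only finitely many values of $M'$ can occur. Hence (18), (20) and (17) give
$$\Phi(\tilde f_n)\le G(M'V+aD)\le G(\tilde MV)-\tfrac12c_3a\varepsilon^2+o_P(\varepsilon^2).$$
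Fix $\tau$ with $2C_3\tau^2<c_3a/4$. For large $n$, the last inequality contradicts (21) on an event of probability at least $1/2$. On that event
$$\|\tilde f_n-f\|_q>c_5h^{k+d/q}\ge c\,\varepsilon^{2\gamma_q},$$
which proves the lower bound. □
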